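# Active Target Localization in Low-Rank Unimodal Fields: The Golden-Ratio Sampling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is often localized by finding the peak of the field that it induces. If the field is unimodal and separable, bisection finds the peak on an $n\times n$ grid from $O(\log n)$ samples. If it is only known to have a single peak, nearly $n$ samples are needed. This paper determines what low rank is worth between these extremes. We give a randomized algorithm that finds a peak of any rank-$r$ field from $O(r^2n^\alpha)$ samples in expectation, where $\alpha=(\sqrt5-1)/2\approx0.618$. It needs neither incoherence nor knowledge of $r$. The exponent is optimal: for every $\varepsilon>0$ there is a constant rank at which single-peaked fields require $\Omega(n^{\alpha-\varepsilon})$ samples. Logarithmic cost is lost already at rank two, where deterministic localization takes $\Theta(n)$ samples and randomized localization takes $\Omega(\sqrt n)$.

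## I. Introduction

In applications such as sonar search, measurements are expensive, and the position of a target matters more than the rest of its field. Choudhary, Kumar, Narayanan and Mitra [1] proposed to localize a target from too few samples to reconstruct the field, by using low rank and unimodality together. Their analysis concerns separable fields, whose discretizations have rank one. The fields that motivate it are only approximately separable.

We ask what these two properties give when the rank is small but larger than one. For example, a few overlapping separable signatures can add up to a curved ridge. This field has low rank and a single peak, yet its rows may have several local maxima, and bisection fails. Completing the matrix requires a sample in every row. Can the peak be found without visiting most rows, and if so, at what cost?

### A. Contributions and Organization

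We show that it can, and we determine the best exponent that holds for all bounded ranks. The sample complexities for positive single-peaked fields are as follows. The first and last rows were known.

| Rank | Deterministic | Randomized |
|---|---|---|
| $1$ | $O(\log n)$ | $O(\log n)$ |
| $2$ | $\Theta(n)$ | $\Omega(\sqrt n)$ and $O(n^\alpha)$ |
| large constant $r$ | $\Theta(n)$ | $\Omega(n^{\alpha-O(1/\sqrt r)})$ and $O(n^\alpha)$ |
| $\Theta(\log^2 n)$ | $\Theta(n)$ | $n^\alpha$, up to polylogarithmic factors |
| unrestricted | $\Theta(n)$ | $n^{1-o(1)}$ |

Section II describes the model. Section III presents the algorithm and its guarantees, including one for approximately low-rank fields. Section IV gives the lower bounds, and Section V concludes. Proofs are in Appendices A–E.

### B. Related Work

The method of [1] completes a sequence of coarse grids and shrinks the search region by unimodal regression. Chen and Mitra [2] removed separability for fields that decay with distance from the source, using on the order of $n\log^2n$ samples on an $n\times n$ grid. The active method of Narayanamurthy and Mitra [3] begins with a sample in every row and column. These works treat noise, and their single-source fields have unimodal rows and columns. Low-rank bandits [4] seek the largest entry under other structural assumptions. Demaine and Langerman [5] compared the query complexities of several notions of matrix unimodality, with no rank constraint.

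Finding a peak of an arbitrary matrix is the problem of local search on a grid. Its deterministic complexity is $\Theta(n)$ [6], [7], and its randomized complexity is $n^{1-o(1)}$ [8]. We know of no earlier $o(n)$ upper bound, or polynomial lower bound, for any fixed rank $r\ge2$.

Our algorithm uses Aldous's random warm start [9], the separators of [6], and cross approximation [10], [11]. The main lower bound uses Aaronson's resampling argument [12]. Staircase instances are standard in local search (see [13]), and walks with several step lengths appear in [8]. Encoding a disjunction of equalities as an inner product is an idea from predicate encryption [14]. What we add is the recursion that yields $\alpha$, a matching staircase bound for row and column queries, and a low-rank field that conceals the staircase.

### C. Notation

We write $[n]=\{1,\dots,n\}$, and $[a,b)$ denotes an interval of integers. The submatrix of $\mathbf H$ on rows $I$ and columns $J$ is $\mathbf H(I,J)$, and $\|\mathbf H\|_\infty$ is the largest magnitude of an entry. A *line* is a row or a column. Logarithms are to base two. We put $\varphi=1/\alpha$ and often use
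$$\varphi=1+\alpha,\qquad 1-\alpha^2=\alpha,\qquad (1-2^{-\alpha})^{-1}<3.$$

## II. System Model

### A. Target Field Assumptions

The discretized field is a matrix $\mathbf H\in\mathbb R^{n\times n}$ with $n\ge2$. A sample reveals one adaptively chosen entry exactly. Two cells are *neighbors* if they are adjacent in a row or column. A cell $z$ is a *$\tau$-peak* if $\mathbf H(z)\ge\mathbf H(z')-\tau$ for all its neighbors $z'$. A *peak* is a $0$-peak. We consider two assumptions.

- **(A1)** $\mathbf H$ has rank at most $r$, that is, it is a sum of $r$ separable fields.
- **(A2)** $\mathbf H$ is positive and has exactly one peak, which is the target.

Let $D(n,r)$ be the least worst-case number of samples with which a deterministic algorithm finds the target of every such field. Define $R(n,r)$ likewise for randomized algorithms that succeed with probability at least $2/3$ on every such field.

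For $r=1$, (A2) says that both factors are strictly unimodal. Apart from ties, this is the discrete model of [1]. Bisection along one row and one column then gives $D(n,1)\le4\lceil\log n\rceil$. For $r>1$, (A2) does not require monotonicity along rays from the target, as in [1], or unimodal rows and columns, as in [3]. Our upper bounds use only (A1), while our lower bounds hold under both assumptions.

### B. Factored Formulation

Suppose that $|I|=|J|=k$ and that $\mathbf H(I,J)$ is known and invertible. The corresponding cross approximation is
$$\mathbf G=\mathbf H([n],J)\,\mathbf H(I,J)^{-1}\,\mathbf H(I,[n]),\tag{1}$$
with $\mathbf G=\mathbf 0$ for $k=0$. We *open* row $i$ by sampling $\mathbf H(i,J)$, and column $j$ by sampling $\mathbf H(I,j)$. Each opening costs $k$ samples. An entry of $\mathbf G$ is known once both its row and its column are open, so $q$ openings can reveal on the order of $q^2$ entries.

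## III. Sampling and Localization Approach

### A. The `CLIMB` Algorithm

We first open a sparse grid of lines, called fences. One further opening then reveals the best point at which a given line crosses a fence. Thus only $2n$ fence crossings matter, one per line, and a random sample beats almost all of them. Between crossings, the algorithm climbs recursively.

**Algorithm 1:** `CLIMB`$(\mathbf G,Q,z)$

**Inputs:** A rectangle $Q$ of cells with longer side $m$, and a cell $z\in Q$.

**Output:** A peak of the restriction $\mathbf G|_Q$ that is at least as high as $z$.

**Steps:**

- **(S1)** If $m\le256$, open all lines of $Q$ and return its highest cell.
- **(S2)** Let $\ell=\lceil m^{1-\alpha}\rceil$. Cut each side of $Q$ into at most $\lceil m/\ell\rceil$ intervals of length at most $\ell$, dividing $Q$ into *tiles*. Open the first and last line of every interval. These are the *fences*. For a line $\lambda$ of $Q$, let $p(\lambda)$ be the highest cell where it crosses a perpendicular fence, with ties broken in a fixed way. The *score* of $\lambda$ is $\mathbf G(p(\lambda))$.
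- **(S3)** Open the two lines through $z$, and $q=\lceil16m^\alpha\rceil$ lines $\lambda$ of $Q$ drawn uniformly and independently. Replace $z$ by the highest of $z$ and these cells $p(\lambda)$.
- **(S4)** Call `CLIMB` on the tile containing $z$, starting from $z$, to obtain $w$. Open the at most six lines through $w$ and its neighbors in $Q$. If $w$ is a peak of $\mathbf G|_Q$, return it.
- **(S5)** Otherwise choose a higher neighbor $w'\in Q$, and let $\lambda$ be the line containing both $w$ and $w'$. Set $z=p(\lambda)$ and go to (S4).

Without incoherence, a few samples cannot certify that $\mathbf G=\mathbf H$. It suffices to check five entries.

**Algorithm 2:** Localization with tolerance $\tau\ge0$

1. Start with $I=J=\emptyset$.
2. Run `CLIMB` on the whole matrix (1), from any cell, to obtain $w$.
3. Sample $\mathbf H$ at $w$ and its neighbors. If $|\mathbf H-\mathbf G|\le\tau$ at all these cells, return $w$.
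4. Otherwise add the row and column of one offending cell to $I$ and $J$. Sample the new entries of $\mathbf H(I,J)$ and go to step 2.

### B. Correctness and Sample Complexity

**Theorem 1.** *Let $\mathbf H$ be any real $n\times n$ matrix of rank at most $r$, where $r\ge1$. Algorithm 2 with $\tau=0$ always returns a peak of $\mathbf H$, and takes at most $56r^2n^\alpha$ samples in expectation. In particular, $R(n,r)\le168r^2n^\alpha$.*

*Proof:* Appendix A.

The same algorithm tolerates bounded deviations from low rank.

**Corollary 1.** *Suppose that $\|\mathbf H\|_\infty\le1$ and $\|\mathbf H-\mathbf H_0\|_\infty\le\eta$, where $0<\eta\le1/2$ and $\mathbf H_0$ has rank at most $r$. Let $k=\lceil r\log(1/\eta)\rceil$. Algorithm 2 with $\tau=2k\eta$ returns a $4k\eta$-peak of $\mathbf H$, and takes at most $56k^2n^\alpha$ samples in expectation.*

*Proof:* Appendix A.

Both results rest on the following lemma.

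**Lemma 1.** *For every matrix $\mathbf G$, Algorithm 1 is correct and opens at most $45m^\alpha$ lines in expectation.*

*Proof:* Appendix B.

To see where the exponent comes from, note that the fences and the random lines cost $O(m/\ell)$ openings. They leave $O(\ell)$ recursive calls, each of cost $O(\ell^\alpha)$. Both terms are of order $m^\alpha$ precisely when $\ell=m^{1-\alpha}$ and $(1-\alpha)(1+\alpha)=\alpha$.

## IV. Lower Bounds

### A. Optimality of the Exponent

Algorithm 1 only compares entries. One might hope to do better by using the numerical values of the low-rank factors. The next theorem rules out any smaller exponent that is independent of the rank.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all integers $n,d\ge2$,*
$$R\big(n,(2d+3)^2+2\big)\ \ge\ \frac{c}{\log n}\left(\frac{n^{1-1/d}}{d}\right)^{\alpha}.$$

*Proof:* Appendix D.

Together, Theorems 1 and 2 give
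$$\lim_{r\to\infty}\liminf_{n\to\infty}\frac{\log R(n,r)}{\log n}=\lim_{r\to\infty}\limsup_{n\to\infty}\frac{\log R(n,r)}{\log n}=\frac{\sqrt5-1}{2}.$$
Taking $d=\Theta(\log n)$ shows that the complexity at rank $\Theta(\log^2n)$ lies between $\Omega(n^\alpha/\log^{\varphi}n)$ and $O(n^\alpha\log^4n)$.

The proof passes through a game. Let $N=2^g$ with $g\ge1$. The *level* of a positive integer $u$ is the largest $h$ such that $2^h$ divides $u$. Put $L_h=\lceil2^{h\varphi}\rceil$. For each $u\in[N]$ of level $h$, draw $X_u$ and $Y_u$ uniformly from $[L_h,2L_h)$, all independently. The resulting *staircase* has corners
$$z_0=(0,0),\qquad z_u=z_{u-1}+(Y_u,X_u).$$
The *elbow* $E_u$ of jump $u$ consists of the horizontal segment from $z_{u-1}$ to $z_{u-1}+(0,X_u)$ and the vertical segment from there to $z_u$, endpoints included.

A player adaptively opens lines of $\mathbb Z^2$. Let $S$ and $T$ be the sets of open rows and columns. After each opening, the player is told $(u,z_{u-1},z_u)$ for every elbow $E_u$ that meets $S\times T$. The player wins by naming $z_N$.

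**Lemma 2.** *If a player opens at most $q$ lines and wins with probability at least $2/3$ on every staircase, then $q\ge N/(1600(g+1))$.*

*Proof:* Appendix C.

**Lemma 3.** *Let $d\ge2$, $b=\lceil n^{1/d}\rceil$ and $K=4bd$, and suppose that $12N^\varphi\le n/K$. To each staircase one can assign a random field on $[0,n)^2$ with the following properties.*

1. *It is positive, has rank at most $(2d+3)^2+2$, and its only peak is $Kz_N-(1,0)$.*
2. *A player can simulate adaptive samples of it, with exactly the right joint distribution, using three openings per sample.*

*Proof:* Appendix D.

### B. Rank Two

A single additional separable component already makes localization polynomially expensive.

**Theorem 3.** *For all $n\ge2$,*
$$D(n,2)\ge\frac{n-1}{2},\qquad R(n,2)\ge\frac{\lfloor\sqrt{n-1}\rfloor}{3}-\frac12.$$
*Both bounds hold even for fields within any prescribed positive entrywise relative error of a separable unimodal field.*

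*Proof:* Appendix E.

The separator algorithm [6] finds a peak of any matrix from $O(n)$ samples. Hence $D(n,r)=\Theta(n)$ for every $r\ge2$, and randomization is essential in Theorem 1.

## V. Conclusions

At every fixed rank, localization is polynomially cheaper than completion. The best sampling exponent that holds for all fixed ranks is the reciprocal of the golden ratio.

Two questions remain open. The first is the exact exponent at an individual rank; for rank two we have only placed it between $1/2$ and $\alpha$. The second concerns precision. Our lower bounds are for exact localization, and the entries of the hard fields have a number of bits polynomial in $n$. We do not know whether the bounds persist for entries with $O(\log n)$ bits.

## Appendix A: Proofs of Theorem 1 and Corollary 1

By Lemma 1, $w$ is a peak of $\mathbf G$. If it passes the check, it is therefore a $2\tau$-peak of $\mathbf H$.

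The matrices $\mathbf G$ and $\mathbf H$ agree on rows $I$ and on columns $J$. An offending cell $(i,j)$ thus has $i\notin I$ and $j\notin J$. By the Schur complement formula, adding it multiplies $|\det\mathbf H(I,J)|$ by $|\mathbf H(i,j)-\mathbf G(i,j)|>\tau$. After $k\ge1$ additions,
$$|\det\mathbf H(I,J)|>\tau^k.\tag{2}$$
In particular, (1) is always well defined.

If $\mathbf H$ has rank at most $r$, there are at most $r$ additions. The submatrices $\mathbf H(I,J)$ cost at most $r^2$ samples altogether. By Lemma 1, the expected total is at most
$$r^2+\sum_{k=0}^r(45kn^\alpha+5)\le56r^2n^\alpha.$$
Markov's inequality gives the bound on $R(n,r)$. This proves Theorem 1.

For the corollary, suppose that $k=\lceil r\log(1/\eta)\rceil\ge r$ additions occur. All singular values of the $k\times k$ matrix $\mathbf H(I,J)$ are at most $k$, and all but the first $r$ are at most $k\eta$. Then (2) gives $(2k\eta)^k<k^k\eta^{k-r}$, or $2^k<\eta^{-r}$, which is false. So there are fewer than $k$ additions, and the same count applies. ∎

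## Appendix B: Proof of Lemma 1

We use induction on $m$. For $m\le256$, step (S1) is correct and costs at most $2m\le45m^\alpha$ openings. Let $m>256$, so that $m^{1-\alpha}>8$ and $\ell<m$.

In (S5), $w$ is a peak of its tile, so $w'$ lies in another tile. Hence $w'$ lies on a fence perpendicular to $\lambda$, and
$$\mathbf G(p(\lambda))\ge\mathbf G(w')>\mathbf G(w)\ge\mathbf G(z).$$
The lines chosen in (S5) therefore have strictly increasing scores, all greater than the scores drawn in (S3). This proves termination and correctness. It also shows that there are at most $1+Z$ recursive calls, where $Z$ counts the lines whose score exceeds every drawn score.

List the $\Lambda\le2m$ lines of $Q$ in non-increasing order of score. The $j$th contributes to $Z$ only if none of the first $j$ was drawn. Thus
$$\mathbb EZ\le\sum_{j=1}^{\Lambda}\Big(1-\frac j\Lambda\Big)^q\le\frac{\Lambda}{q+1}\le\frac{m^{1-\alpha}}8,$$
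and $\mathbb E(1+Z)\le m^{1-\alpha}/4$.

Each recursive call uses fresh randomness. Conditional on the past, its expected cost is at most $45\ell^\alpha\le90m^{\alpha(1-\alpha)}$. Adding the costs of (S2), (S3) and (S4) gives at most
$$4(m^\alpha+1)+(16m^\alpha+3)+\frac{m^{1-\alpha}}4\big(90m^{\alpha(1-\alpha)}+6\big)\le44m^\alpha+7\le45m^\alpha,$$
where we used $1-\alpha^2=\alpha$. ∎

## Appendix C: Proof of Lemma 2

Consider a set of jumps with at most $2^{k-h}$ members of each level $h\le k$, and none of higher level. Its total displacement in each coordinate is at most
$$\sum_{h=0}^k2^{k-h}\cdot2L_h\le4\cdot2^k\sum_{h=0}^k2^{h\alpha}<W_k,\qquad W_k:=12\cdot2^{k\varphi}.\tag{3}$$
In particular, both coordinates of $z_N$ are less than $12N^\varphi$.

**Claim.** *Fix a staircase $z$ and sets $S,T$ with $|S|+|T|\le q$. Choose $t$ uniformly from $[0,N)$, and redraw all jumps after $t$ to obtain $z'$. The probability that $S\times T$ meets an elbow $E'_u$ of $z'$ with $u>t$ is at most $200(g+1)q/N$.*

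*Proof of the claim.* We first group the redrawn segments. Start at $a=t+1$. While $a<N$, replace $a$ by $a+2^k$, where $k$ is the level of $a$. Call the values visited, including $N$, the *anchors*. Their levels strictly increase. By induction, an anchor $a$ of level $k$ satisfies $a-2^k\le t$.

The group of this anchor contains the vertical segment of $E'_a$. If $a<N$, it also contains the *middle* elbows $E'_u$ with $a<u<a+2^k$, and the horizontal segment of $E'_{a+2^k}$.

The groups cover every redrawn segment except the horizontal segment of $E'_{t+1}$. That segment lies in the row of $z_t$. These rows are distinct for different $t$, so it is met with probability at most $q/N$.

Now fix $t$ and an anchor $a$ of level $k$. The integers strictly between $a-2^k$ and $a+2^k$ include exactly $2^{k-h}$ of each level $h\le k$, and none of higher level. By (3), the corners $z'_u$ with $t\le u<a+2^k$ and $u\le N$ always lie in the window $z_t+[0,W_k)^2$. Let $q_k(t)$ count the lines of $S$ and $T$ that meet this window, and put $p=q_k(t)2^{-k\varphi}$.

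Condition on all redrawn jumps except jump $a$. Each of these corners with $u\ge a$, and each cell of a middle elbow, is then a fixed vector plus $(Y'_a,X'_a)$. Its row belongs to $S$ with probability at most $p$, and its column belongs to $T$ with probability at most $p$. The row events depend only on $Y'_a$, and the column events only on $X'_a$.

The first and last segments of the group are therefore met with probability at most $p$ each. For every $h<k$, the middle elbows contribute at most $2^{k-h}$ segments of level $h$. Each has at most $2L_h$ cells, so it is met with probability at most $p\min(1,2L_hp)$.

Suppose that $q_k(t)\le2^k$, so that $p\le2^{-k\alpha}$. Splitting the following sum at $h=k\alpha^2$ gives
$$\sum_{h\ge0}2^{-h}\min\big(1,\,4\cdot2^{h\varphi-k\alpha}\big)\le12\cdot2^{k\alpha^3-k\alpha}+2\cdot2^{-k\alpha^2}=14\cdot2^{-k\alpha^2}.$$
Hence the group is met with probability at most
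$$2p+14p\,2^{k(1-\alpha^2)}\le16p\,2^{k\alpha}=16\,q_k(t)\,2^{-k}.\tag{4}$$
The final bound in (4) is trivially valid when $q_k(t)>2^k$.

Any $2^k$ consecutive jumps include one of level at least $k$, so they advance both coordinates by at least $2^{k\varphi}$. A fixed line therefore meets the level-$k$ window for at most $12\cdot2^k$ values of $t$. Thus $\sum_tq_k(t)\le12\cdot2^kq$. Averaging (4) over $t$ and summing over $0\le k\le g$ bounds the total probability by $(1+192(g+1))q/N$. This proves the claim.

To prove the lemma, draw $z$ at random and construct $t$ and $z'$ as in the claim. Given $t$, the pair $(z,z')$ is exchangeable. Jump $N$ is always redrawn, so $\Pr(z_N=z'_N)\le L_g^{-2}\le1/16$.

Run the player on both staircases with the same coins. Both runs win with probability at least $1/3$. Their outputs therefore differ with probability at least $1/3-1/16>1/4$.

If the outputs differ, consider the first reply on which the runs differ. At that moment they have the same open lines, and $S\times T$ meets an elbow of index greater than $t$ in one of the staircases. If this elbow belongs to $z'$, it also meets the final set $S\times T$ of the run on $z$. That set depends only on $z$ and the coins, so the claim bounds the probability of this event. The other case has the same bound by exchangeability. Hence $1/4\le400(g+1)q/N$. ∎

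## Appendix D: Proofs of Lemma 3 and Theorem 2

By (3), all coordinates of the staircase are less than $n/K\le b^{d-1}$. We refine it to a path in $[0,n)^2$, and then make that path the zero set of a low-rank matrix.

**The path.** Call an interval *standard* if it meets $[0,n)$ and has the form $[as,(a+1)s)$, with $a$ an integer and
$$s\in\{1,2,K,Kb,\dots,Kb^{d-2}\}.$$
Each index lies in exactly $d+1$ standard intervals. Call $[Ka,K(a+1))$ *block* $a$. We use two facts.

- A union of consecutive blocks inside $[0,n)$ can be cut into at most $K/2$ standard intervals. Indeed, its maximal standard subintervals include at most $2b$ of each of the $d-1$ lengths $Kb^h$, and no others.
- One block can be cut into exactly $K-e$ standard intervals for any $0\le e\le K/2$. Take $e$ pairs followed by singletons.

Consider a jump from $(i,j)$ to $(i',j')$. Cut $[Kj,Kj')$ into exactly $K$ consecutive standard intervals $J_1,\dots,J_K$, using $e\le K/2$ of them before block $j'-1$ and $K-e$ within it. Similarly, cut $[Ki,Ki')$ into $I_1,\dots,I_K$, with at least the first $K/2$ inside block $i$. Make these choices by a fixed rule that depends only on the endpoints of the jump.

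For $s=1,\dots,K$, take the horizontal *run* $\{\min I_s\}\times J_s$, followed by the vertical run $I_s\times\{1+\max J_s\}$. Over all jumps, these runs form a path $\Gamma$ from $(0,0)$ to $Kz_N-(1,0)$. Each step of $\Gamma$ increases one coordinate by one.

Runs with $s\le K/2$ lie in row block $i$. The others lie in column blocks $j'-1$ and $j'$. Therefore, if $(x,y)$ lies on a run of jump $u$, then
$$(\lfloor x/K\rfloor,\lfloor y/K\rfloor)\in E_u\quad\text{or}\quad(\lfloor x/K\rfloor,\lfloor y/K\rfloor+1)\in E_u.\tag{5}$$

**The field.** Let $\mathcal T$ be a set of *tokens*, consisting of the standard intervals and $n$ extra symbols $*_0,\dots,*_{n-1}$. A row $x$ contains at most one horizontal run $\{x\}\times J$. Put $A_x=J$ if it contains one, and $A_x=*_x$ otherwise. Similarly, put $B_y=I$ if $I\times\{y\}$ is a vertical run, and $B_y=*_y$ otherwise. The maps $x\mapsto A_x$ and $y\mapsto B_y$ are injective.

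Let $\pi$ and $\pi'$ be independent uniform bijections from $\mathcal T$ to $\{1,\dots,|\mathcal T|\}$. With products over standard intervals, define
$$P(x,y)=\prod_{J\ni y}\big(\pi(A_x)-\pi(J)\big)\prod_{I\ni x}\big(\pi'(B_y)-\pi'(I)\big).$$
This integer vanishes exactly on $\Gamma$. Put $M=|\mathcal T|^{4(d+1)}+2$, so that $P^2\le M-2$, and set
$$\mathbf H(x,y)=M^{2n}+2^{x+y}-M^{x+y}P(x,y)^2.\tag{6}$$
All entries are positive.

**Rank.** The square of the first product is a polynomial of degree $2d+2$ in $\pi(A_x)$, with coefficients depending only on $y$. As a matrix it has rank at most $2d+3$. The same holds for the square of the second product. Rank is submultiplicative under entrywise products, and the factor $M^{x+y}$ only rescales rows and columns. So (6) has rank at most $(2d+3)^2+2$.

**The peak.** The field strictly increases along $\Gamma$. A cell off $\Gamma$ has coordinate sum $s\ge1$, so it has a neighbor with coordinate sum $s-1$. That neighbor is higher by at least
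$$M^s-M^{s-1}(M-2)-2^{s-1}=2M^{s-1}-2^{s-1}>0.$$
Thus no cell other than the end of $\Gamma$ is a peak. A peak must exist, so property 1 follows.

**Simulation.** When the sample $(x,y)$ is requested, the player opens row $\lfloor x/K\rfloor$ and columns $\lfloor y/K\rfloor$ and $\lfloor y/K\rfloor+1$.

To evaluate (6), the player needs $\pi$ on a growing list of tokens: $A_x$ for each requested row $x$, and the standard intervals containing each requested column $y$. The player may not know what $A_x$ is, but does know which listed tokens are equal:

- Tokens of different rows are distinct.
- The listed intervals are known explicitly.
- Suppose that $A_x=J$, where $x$ is a requested row and $J$ contains a requested column $y$, possibly from a different sample. Then $(x,y)$ lies on the run $\{x\}\times J$. By (5), its jump has been reported, so the player can compute this run and recognize the equality.

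The player gives each new token a uniformly random unused value, and reuses the old value for a repeated token. For every fixed staircase, this is exactly the conditional law of a uniform bijection given its previously exposed values. The same procedure, with rows and columns exchanged, simulates $\pi'$. This proves property 2 and Lemma 3. ∎

**Proof of Theorem 2.** We have $K\le8dn^{1/d}$. If $12\cdot2^\varphi>n/K$, then $n^{1-1/d}/d$ is bounded by an absolute constant. In that case the theorem holds for small enough $c$, since at least one sample is needed.

Otherwise let $N=2^g\ge2$ be the largest power of two with $12N^\varphi\le n/K$. Then $2N>(n/(12K))^\alpha$ and $g+1\le\log n$. By Lemma 3, a localization algorithm with $q$ samples gives a player with $3q$ openings who wins with probability at least $2/3$ on every staircase. Lemma 2 now gives
$$q\ge\frac{N}{4800(g+1)}\ge\frac1{9600\log n}\left(\frac{n^{1-1/d}}{96d}\right)^\alpha.\qquad∎$$

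## Appendix E: Proof of Theorem 3

A *chain* is a sequence $1=p_0<p_1<\dots<p_k\le n$. Define its pointers by $s(p_t)=p_{t+1}$ for $t<k$, $s(p_k)=p_k$, and $s(i)=0$ off the chain. Let $\delta=1/(4n)$ and $0<\epsilon\le1/(2n^2)$. Put
$$u_i=1-\epsilon\delta^i,\qquad x_i=\begin{cases}\delta^{s(i)},&i\text{ on the chain},\\ i,&\text{otherwise},\end{cases}\qquad \mathbf H(i,j)=u_iu_j-\epsilon x_ix_j.$$
This field is positive, symmetric and of rank at most two. Its entrywise relative distance from the separable unimodal field $(u_iu_j)$ is at most $2\epsilon n^2$, which can be made arbitrarily small.

**The peak.** With $\theta_i=u_i(1-\delta)\in(1/2,1)$, we have
$$\epsilon^{-1}\big(\mathbf H(i,j+1)-\mathbf H(i,j)\big)=\theta_i\delta^j-x_i(x_{j+1}-x_j).\tag{7}$$
If $j+1$ is on the chain, then $x_{j+1}\le\delta^{j+1}\le x_j$, and (7) is positive. Otherwise $1\le x_{j+1}-x_j\le n$, and there are two cases.

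- If $j<s(i)$, then $x_i\le\delta^{j+1}$, and (7) is positive.
- If $j\ge s(i)$, then $x_i\ge\delta^j$, and (7) is negative.

Let $(i,j)$ be a peak. Then $j\ge s(i)$, since otherwise the right neighbor is higher. If $j$ were off the chain, we would have $j\ge2$ and $j-1\ge s(i)$, so the left neighbor would be higher. Thus $j$ is on the chain. By symmetry, $i$ is on the chain and $i\ge s(j)$. It follows that
$$j\ge s(i)\ge i\ge s(j)\ge j,$$
so the only peak is $(p_k,p_k)$.

A sample of $\mathbf H$ is determined by two pointers. It remains to bound the number of pointer queries needed to find $p_k$.

**Deterministic algorithms.** An adversary keeps the smallest unqueried index $h$ as the current end of the chain. It answers a query to $h$ with the next unqueried index, and any other new query with $0$. After at most $n-2$ queries, some index $h'>h$ is still unqueried. The chain can consistently end at either $h$ or $h'$. Hence $2D(n,2)\ge n-1$.

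**Randomized algorithms.** Let $k=\lfloor\sqrt{n-1}\rfloor$, and take $k$ consecutive disjoint intervals of length $k$ in $\{2,\dots,n\}$. Draw $p_t$ uniformly and independently from the $t$th interval.

Count the output as a final query, so that there are at most $Q=2R(n,2)+1$ queries. We may assume that $Q\le k$, since otherwise the bound holds. Call query number $t$ *lucky* if it equals $p_v$ for some $v\ge t$. A correct output is lucky.

Fix the coins. If no earlier query was lucky, query $t$ equals a fixed function of $p_1,\dots,p_{t-1}$. It is therefore the first lucky query with probability at most $1/k$. Hence $2/3\le Q/k$, which gives the stated bound. ∎
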